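# Regret versus Variance for Adversarial Bandits with Time-Varying Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-probability regret bounds are often motivated by the large variance of bandit algorithms, yet they control only the upper tail. We ask how the feedback graphs determine the variance itself. For $K$ actions and $T$ time-varying strongly observable graphs with independence numbers $\alpha_t$, we give an efficient algorithm with regret $\tilde O(\sqrt{\sum_t\alpha_t})$ and variance $\tilde O(\sum_t\alpha_t)$ on every loss sequence, with no $\mathrm{poly}(K)$ dependence. In contrast, the algorithms of Neu (2015) and Luo et al. (2023) can have variance $\Omega(T^{3/2})$ when every $\alpha_t=1$. We extend the result to weakly observable graphs. We also show that, on every fixed observable graph and for large $T$, no algorithm with near-minimax regret has smaller variance, up to logarithmic factors. Finally, we determine the whole trade-off for the complete graph: with expected regret $R$, the optimal standard deviation is $\Theta(T/R)$.

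**Keywords:** multi-armed bandits, feedback graphs, variance of the regret

## 1 Introduction

In adversarial bandits with feedback graphs (Mannor and Shamir, 2011), a learner repeatedly picks one of $K$ actions and sees the losses of its out-neighbors in a directed graph. Alon et al. (2015) showed that the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{\alpha T})$ for a strongly observable graph with independence number $\alpha$. It is $\tilde\Theta(d^{1/3}T^{2/3})$ for a weakly observable graph with weak domination number $d$. Motivated by the large variance of the standard algorithms, Luo et al. (2023) obtained these rates with high probability, for time-varying graphs and without $\mathrm{poly}(K)$ terms.

A high-probability bound is not a variance bound, because the regret can be very negative. Two runs on the same losses can both satisfy the bound and still end far apart. This leads to our question: *how small can the variance of the regret be, and how does the answer depend on the graphs?*

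**Table 1.** Summary of results. The lower bounds hold for every fixed graph of the given type and large $T$. The second row omits a term due to nodes with self-loops (Theorem 6). The range of $R$ is given in Theorem 10.

| Graph type | Regret | Standard deviation achieved | Standard deviation necessary |
|---|---|---|---|
| Strongly observable | $\tilde O(\sqrt{\sum_t\alpha_t})$ | $\tilde O(\sqrt{\sum_t\alpha_t})$ | $\tilde\Omega(\sqrt{\alpha T})$ |
| Weakly observable | $\tilde O((T\sum_td_t)^{1/3})$ | $\tilde O((T\sum_td_t)^{1/3})$ | $\tilde\Omega(d^{1/3}T^{2/3})$ |
| Complete | $R$ | $O(T/R)$ | $\Omega(T/R)$ |

Our contributions are as follows.

- In Section 3, we show that the existing high-probability algorithms can have variance $\Omega(T^{3/2})$. We then give an algorithm whose total loss is within $\tilde O(\sqrt{\sum_t\alpha_t})$, on both sides, of an explicit function of the losses. The graphs may be chosen adaptively and revealed after each action. For contextual bandits with $n$ actions and $K$ policies, the variance is $nT\,\mathrm{polylog}(KT)$.
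- In Section 4, we extend this guarantee to weakly observable graphs.
- In Section 5, we prove the lower bounds. We also show that with full information, accepting more regret makes the variance polynomially smaller than $T$.

The variance bounds concern loss sequences fixed in advance. Against adaptive losses, the algorithm of Sections 3 and 4 retains the one-sided rates of Luo et al. (2023) up to logarithmic factors. Its bound is linear in $\log(1/\delta)$ and holds for all $\delta$ with one tuning.

**Techniques.** We steer the learner's loss toward a weighted average of Fixed Share potentials. Moving weight between slowly and quickly switching copies corrects the loss in either direction. Each opportunity to correct also pays for a fresh budget of exploration, which keeps the potentials accurately estimated.

The lower bounds face a different obstacle. An algorithm can fluctuate on random losses while being deterministic on each realization, so the usual stochastic instances do not suffice. We instead redraw, block by block, the losses that several runs of the algorithm have not seen.

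**Related Works.** The closest work on variance is by Pogodin and Lattimore (2019), who prove that a class of follow-the-regularized-leader bandit algorithms has variance $\Omega(T^2)$. Gerchinovitz and Lattimore (2016) give lower bounds on the upper tail. With full information, Gofer and Mansour (2016) and Guzmán et al. (2021) bound the regret of regularized leaders from below. Replicable learning (Ahmadi et al., 2024) fixes the learner's coins and resamples the data, whereas we fix the data and resample the coins. We know of no earlier variance bounds in terms of graph parameters.

Several of our ingredients are known. Fixed Share is due to Herbster and Warmuth (1998), and its Markov chain interpretation to Vovk (1999). For its guarantee on intervals, see Adamskiy et al. (2016). Our exploration bonus follows Exp3.P (Auer et al., 2002). Shifting the loss estimators to handle nodes without self-loops follows Alon et al. (2015) and Luo et al. (2023). Theorem 10 uses a Prod update against a baseline, as in Sani et al. (2014).

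## 2 Problem Setup and Notations

Let $K,T\ge2$. Round $t$ has a loss vector $\ell_t\in[0,1]^K$ and a directed graph $G_t$ on $[K]$, with in-neighborhoods $N_t^{\rm in}(i)$. The learner draws $i_t$ and sees $\ell_{t,i}$ whenever $i_t\in N^{\rm in}_t(i)$. The regret is
$$\mathrm{Reg}=\sum_t\ell_{t,i_t}-\min_i\sum_t\ell_{t,i}.$$
Losses are *fixed* if they form a deterministic sequence, and *adaptive* if $\ell_t$ may depend on earlier actions. In Sections 3 and 4, $G_t$ may always depend on earlier actions.

**Observability.** A node is observable if it has an in-neighbor. It is strongly observable if it has a self-loop or is seen by all other nodes. A graph is strongly observable if all its nodes are. It is weakly observable if all its nodes are observable but some node is not strongly observable.

We write $\alpha_t$ for the independence number of $G_t$, and $\tilde\alpha_t$ for that of the subgraph induced by the nodes with self-loops. The weak domination number $d_t$ is the size of a smallest set $D_t$ that sees every node without a self-loop.

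**Informed/Uninformed Setting.** As in Luo et al. (2023), strongly observable graphs are revealed after the action, and weakly observable graphs before it.

**Other Notations.** $\mathbb E_t$ conditions on everything determined before $i_t$ is drawn, including $\ell_t$ and $G_t$. Products and functions of vectors are taken coordinatewise. We set $L=2\log(10KT)>7$ and $m=\lceil\log_2T\rceil\le L$.

For a sequence $x_t$ and an interval $I$ of rounds, let $x(I)=\sum_{t\in I}x_t$. For a path $\pi\in[K]^T$, let $x(\pi;I)=\sum_{t\in I}x_{t,\pi_t}$, and let $\mathrm{sw}(\pi;I)$ be its number of switches inside $I$. We omit $I$ when $I=[T]$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $L$.

## 3 Optimal Variance for Strongly Observable Graphs

We begin with the existing algorithms. Exp3-IX (Neu, 2015) runs exponential weights with rate $\eta$ on the estimates $\ell_{t,i}\mathbb 1\{i_t\in N^{\rm in}_t(i)\}/(W_{t,i}+\gamma)$, where $W_{t,i}$ is the probability of observing $i$. When all nodes have self-loops, Algorithm 1 of Luo et al. (2023) differs only by an $\eta$ amount of uniform exploration. Both can misjudge by $T^{3/4}$ how far a bad action has fallen behind. If that action later becomes good, the error passes into the learner's loss.

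**Proposition 1.** *Run either algorithm with $K=3$ and $\eta,\gamma=\Theta(T^{-1/2})$. There are fixed losses and graphs, with all self-loops and all $\alpha_t=1$, on which $\mathrm{Var}(\mathrm{Reg})=\Omega(T^{3/2})$.*

Proofs omitted from this section are in Appendix A.

**The Target.** For $k=0,\dots,m$, let $\theta_k=2^{k-m}/(KT)$ and $c_k=1+(K-1)\theta_k$. Let $M_k$ be the stochastic matrix with diagonal entries $1/c_k$ and off-diagonal entries $\theta_k/c_k$. Let $P_k$ be the law of the corresponding Markov chain, started uniformly. Given $\eta>0$, define
$$F_k(x;I)=-\frac1\eta\log\mathbb E_{\pi\sim P_k}e^{-\eta x(\pi;I)},\qquad F=\sum_{k=0}^m\rho_kF_k,$$
where $\rho_k=2^{-k-1}$ for $k<m$ and $\rho_m=2^{-m}$. Every constant path has probability at least $1/(eK)$, so
$$F(\ell)\le\min_i\sum_t\ell_{t,i}+L/\eta.\tag{1}$$
It therefore suffices to concentrate the learner's loss around $F(\ell)$.

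**Estimators.** The algorithm forms a distribution $p_t$ and samples from $\tilde p_t$. In this section $\tilde p_t=p_t$. We estimate the relative losses $r_t=\ell_t-\langle p_t,\ell_t\rangle\mathbf 1$. With $W_{t,i}=\sum_{j\in N_t^{\rm in}(i)}\tilde p_{t,j}$, let
$$\tilde\ell_{t,i}=\frac{\ell_{t,i}\mathbb 1\{i_t\in N^{\rm in}_t(i)\}}{W_{t,i}},\qquad \tilde r_t=\tilde\ell_t-\langle p_t,\tilde\ell_t\rangle\mathbf 1,\qquad \tilde v_{t,i}=2\sum_j\frac{|\mathbb 1\{j=i\}-p_{t,j}|}{W_{t,j}}.$$
Summing over $i$ gives
$$\langle p_t,\tilde v_t\rangle=4\sum_j\frac{p_{t,j}(1-p_{t,j})}{W_{t,j}}.\tag{2}$$
The analysis uses only that $\tilde v_t$ is determined before $i_t$ is drawn and that, for a known $V\ge T$,
$$\mathbb E_t\tilde r_t=r_t,\qquad \mathbb E_t\tilde r_{t,i}^2\le\tilde v_{t,i},\qquad\sum_t\langle p_t,\tilde v_t\rangle\le V.\tag{3}$$
The middle inequality follows from Cauchy–Schwarz, since $\tilde r_{t,i}=\langle e_i-p_t,\tilde\ell_t\rangle$ and $\|e_i-p_t\|_1\le2$.

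We then truncate. Let $v_{t,i}=\min\{\tilde v_{t,i},1/\eta\}$. If $\tilde v_{t,i}\le1/\eta$, let $\hat r_{t,i}$ be $\tilde r_{t,i}$ clipped to $[-1/\eta,1/\eta]$. Otherwise let $\hat r_{t,i}=0$. Clipping moves a number $z$ by at most $\eta z^2$, and $|r_{t,i}|\le1$. Hence in both cases
$$|\hat r_{t,i}|\le1/\eta,\qquad|\mathbb E_t\hat r_{t,i}-r_{t,i}|\le\eta v_{t,i},\qquad\mathbb E_t\hat r_{t,i}^2\le v_{t,i}.\tag{4}$$

---

**Algorithm 1: Steered Fixed Share**

**Input:** $V\ge T$.

**Define:** $\eta=1/(16L\sqrt V)$, $\lambda=L/\eta$ and $y_{\min}=1/(20KT)$. Write $\bar q_t=2\sum_{k\ge1}\rho_kq^k_t$ and $\bar f_t=2\sum_{k\ge1}\rho_kf^k_t$.

**Initialize:** $q_1^0,\dots,q_1^m$ are uniform, $X_0=0$, and round 1 starts an epoch.

**For** $t=1,\dots,T$:

1. If $t$ starts an epoch, reset $y_t=y_{\min}\mathbf 1$ and $B=1/\eta$, and set $u=1/4$ if $X_{t-1}>0$ and $u=3/4$ otherwise.
2. Let $q_t=uq_t^0+(1-u)\bar q_t$ and $p_t=y_t+(1-\|y_t\|_1)q_t$.
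3. Draw $i_t\sim\tilde p_t$ and compute $\hat r_t$ and $v_t$.
4. For each $k$, let $f^k_t=-\frac1\eta\log\langle q^k_t,e^{-\eta\hat r_t}\rangle$ and $q^k_{t+1}=M_k\big(q^k_te^{-\eta(\hat r_t-f_t^k\mathbf 1)}\big)$.
5. Let $h_t=uf_t^0+(1-u)\bar f_t$ and $g_t=\hat r_t-h_t\mathbf 1$. Add $\langle p_t,v_t\rangle$ to $B$, let $\beta_t=1/(10LB)$, and set
$$y_{t+1}=y_t\exp(\beta_tv_t-g_t/\lambda)+y_{\min}\mathbf 1.$$
6. Let $X_t=X_{t-1}+\langle p_t,\hat r_t\rangle-\frac12(f_t^0+\bar f_t)$. End the epoch if the sum of $f^0_s-\bar f_s$ over its rounds is at least $2\lambda$.

---

Each round takes $O(K\log T)$ operations in addition to reading the graph. The variable $X_t$ estimates the learner's signed distance from the target. An epoch ends when the faster copies $\bar q$ have gained $2\lambda$ on the slowest copy $q^0$. The choice of $u$ turns this gain into a push of $X_t$ toward zero. The vector $y_t$ explores the actions that are competitive but poorly observed.

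Since $\sum_tf_t^k=F_k(\hat r)$ and $F(r)=F(\ell)-\sum_t\langle p_t,\ell_t\rangle$, we have
$$\sum_t\langle p_t,\ell_t\rangle-F(\ell)=X_T-\sum_t\langle p_t,\hat r_t\rangle+\big(F(\hat r)-F(r)\big).\tag{5}$$
The middle term is handled by (4). For the first term, we show that the push in each epoch outweighs whatever exploration gains or loses in it.

**Lemma 2.** *On every run, $\|y_t\|_1\le1/2$ for all $t$, and $|X_T|\le3\lambda+4\eta\sum_t\langle p_t,\hat r_t^2\rangle$.*

The last term is the main difficulty, because the paths that dominate $F_k$ may switch polynomially many times. Within one epoch, however, they switch only $\tilde O(2^k)$ times, since otherwise copy $k+1$ would gain enough on copy $k$ to end the epoch. Exploration restarts in every epoch, so only this per-epoch count matters. The weight $\rho_k$ then cancels the factor $2^k$.

**Lemma 3.** *Suppose (3) holds and $1/\eta\le V$. On every run with $\sum_t\langle p_t,|\hat r_t|\rangle\le3V$, for all $k$ and $i$,*
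$$|F_k(\hat r\pm2\eta v)-F_k(\hat r)|\le9\cdot2^k\lambda,\qquad\sum_t(\hat r_{t,i}-2\eta v_{t,i})\ge F(\hat r)-4\lambda.$$

Combining these lemmas gives a guarantee that does not refer to graphs.

**Lemma 4.** *Suppose (3) holds, and let $\delta\in(0,1)$. For fixed losses, with probability at least $1-\delta$,*
$$\Big|\sum_t\langle p_t,\ell_t\rangle-F(\ell)\Big|=O\Big(L\sqrt V\big(L^2+\log\tfrac1\delta\big)\Big).$$
*For adaptive losses, the same upper bound holds for $\sum_t\langle p_t,\ell_t\rangle-\min_i\sum_t\ell_{t,i}$.*

**Theorem 5.** *Suppose the graphs are strongly observable and $\sum_t\alpha_t\le A$ for a known $A$. Run Algorithm 1 with $V=20LA$. For fixed losses and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Big|\sum_t\ell_{t,i_t}-F(\ell)\Big|=\tilde O\Big(\sqrt A\log\frac e\delta\Big).$$
*Consequently $\mathbb E\,\mathrm{Reg}\le\tilde O(\sqrt A)$ and $\mathrm{Var}(\mathrm{Reg})=O(AL^7)$. For adaptive losses, $\mathrm{Reg}\le\tilde O(\sqrt A\log(e/\delta))$ with probability at least $1-\delta$.*

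*Proof.* A node without a self-loop has $W_{t,j}=1-p_{t,j}$, so these nodes contribute at most 4 to (2). Since $p_{t,j}\ge y_{\min}$, Lemma 12 shows that the other nodes contribute at most $16\alpha_tL$. Thus (3) holds.

Apply Lemma 4, and apply Azuma's inequality to $\sum_t(\ell_{t,i_t}-\langle p_t,\ell_t\rangle)$. The moment bounds follow by integrating the tail, using (1) and the fact that $F(\ell)$ is deterministic for fixed losses. ∎

## 4 Optimal Variance for Weakly Observable Graphs

For weakly observable graphs, we change only the sampling distribution, to $\tilde p_t=(1-\gamma)p_t+\gamma\,\mathrm{Unif}(D_t)$.

**Theorem 6.** *Suppose the graphs are weakly observable, with $\sum_td_t\le D$ and $\sum_t\tilde\alpha_t\le\tilde A$ for known $D$ and $\tilde A$. Take $\gamma=\min\{1/2,D^{1/3}T^{-2/3}\}$ and $V=4D/\gamma+32L\tilde A$. Let $H=(DT)^{1/3}+\sqrt{\tilde A}$.*

*For fixed losses, $|\sum_t\ell_{t,i_t}-F(\ell)|=\tilde O(H\log(e/\delta))$ with probability at least $1-\delta$. Moreover, $\mathbb E\,\mathrm{Reg}\le\tilde O(H)$ and $\mathrm{Var}(\mathrm{Reg})=\tilde O(H^2)$. For adaptive losses, $\mathrm{Reg}\le\tilde O(H\log(e/\delta))$ with probability at least $1-\delta$.*

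*Proof.* If $\gamma=1/2$, then $H\ge T/2$ and the claims are trivial. Assume $\gamma<1/2$.

Nodes without self-loops have $W_{t,j}\ge\gamma/d_t$. For the other nodes, use $\tilde p_t\ge p_t/2$ and Lemma 12. Then (2) is at most $4d_t/\gamma+32L\tilde\alpha_t$, so (3) holds. Also $|\sum_t\langle\tilde p_t-p_t,\ell_t\rangle|\le\gamma T$. Since $\gamma T+\sqrt V=\tilde O(H)$, we conclude as in Theorem 5. ∎

## 5 Lower Bounds and the Trade-off with Regret

Fix a graph $G$ that is used in all rounds. Call an algorithm an *$(R,\sigma)$-algorithm* if $\mathbb E\,\mathrm{Reg}\le R$ and $\mathrm{Var}(\mathrm{Reg})\le\sigma^2$ on every fixed loss sequence. Proofs omitted from this section are in Appendix B. Our first bound holds whatever the feedback.

**Lemma 7.** *If $\sqrt T\le R\le T/16$, every $(R,\sigma)$-algorithm has $\sigma\ge T/(40R)$.*

The second bound says that a rarely observed action forces a larger variance. For $U\subseteq[K]$, let $\mu_U$ be the law under which actions in $U$ have independent $\mathrm{Bernoulli}(1/2)$ losses and all other actions have loss 1.

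**Lemma 8.** *Consider an $(R,\sigma)$-algorithm with $0<R\le T/32$. Suppose $|U|\ge2$ and, under $\mu_U$, some $i\in U$ is observed at most $N$ times in expectation, where $N\ge1$. If $n=\lceil2^{12}R^2N/T^2\rceil$ satisfies $nN\le T/8$, then $\sigma\ge R/(3n)$.*

**Theorem 9.** *There are universal constants $c,C>0$ such that the following hold for every $\kappa\ge1$ and every $(R,\sigma)$-algorithm on $G$.*

*(a) If $G$ is strongly observable, $R=\kappa\sqrt{\alpha T}$ and $T\ge C\kappa^2\alpha^3$, then $\sigma\ge c\sqrt{\alpha T}/\kappa^3$.*

*(b) Let $G$ be weakly observable and $d'=\max\{1,d/(100\log^2K)\}$. If $R=\kappa(d'T^2)^{1/3}$ and $T\ge C\kappa^{12}d'$, then $\sigma\ge c(d'T^2)^{1/3}/\kappa^2$.*

*Proof.* Under $\mu_U$, each play outside $U$ costs $1/2$ in expectation, so the expected number of such plays is at most $2R$.

(a) For large $C$ we have $R\le T/(32\alpha)$. Let $U$ be a maximum independent set. Its least played action is observed at most $T/\alpha+2R$ times in expectation. We may therefore take $N=3T/\alpha$, which gives $n=\lceil3\cdot2^{12}\kappa^2\rceil$.

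If $\alpha\ge24n$, Lemma 8 gives $\sigma=\Omega(\sqrt{\alpha T}/\kappa)$. Otherwise $\alpha=O(\kappa^2)$, and Lemma 7 gives $\sigma\ge\sqrt{\alpha T}/(40\kappa\alpha)=\Omega(\sqrt{\alpha T}/\kappa^3)$.

(b) If $d'=1$, let $U$ consist of a node $i$ without a self-loop and another node that does not see $i$. If $d'>1$, obtain $U$ by applying Lemma 13 to the nodes without self-loops, and let $i$ be its least observed action.

In either case $|U|\ge2$, only plays outside $U$ observe $i$, and we may take $N=2R/d'$. Then $n=\lceil2^{13}\kappa^3\rceil$, and the condition on $T$ gives the hypotheses of Lemma 8. ∎

Taking $\kappa$ polylogarithmic shows that the variances in Theorems 5 and 6 are optimal, up to logarithmic factors, among algorithms with near-minimax regret.

Lemma 7 leaves room for variance below $T$ when more regret is allowed. With full information, this can be achieved.

**Theorem 10.** *There is a universal constant $C$ such that, on the complete graph and for $C\sqrt{T\log K}\le R\le T/16$, the optimal $\sigma$ among $(R,\sigma)$-algorithms is $\Theta(T/R)$.*

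The algorithm randomizes only to the extent that doing so beats a fixed default action by a margin of order $R/T$. It spends that margin to cancel its own sampling noise.

## 6 Conclusions and Open Problems

For algorithms with near-minimax regret, the best possible standard deviation has the order of the minimax regret, up to logarithmic factors. It is attainable with time-varying graphs and without $\mathrm{poly}(K)$ terms.

We determined the whole trade-off only for the complete graph. For $K$-armed bandits, Lemma 8 with $U=[K]$ gives $R\sigma=\Omega(KT)$ when $\sqrt{KT}\le R\le c\min\{K\sqrt T,T\}$. We do not know whether this is tight throughout that range. It is also open whether any incomplete graph allows sublinear regret together with sublinear variance.

## A Omitted Details in Section 3

### A.1 Proof of Proposition 1

The instance has three phases. The first lasts $O(\sqrt T\log T)$ rounds and uses the complete graph, so the estimates are deterministic. Choose its losses so that it ends with unnormalized weights $(1,T^{-3},T^{-1/2})$.

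The second phase lasts $\lfloor T/4\rfloor$ rounds. It has losses $(0,1,0)$ and lacks only the edge $1\to2$. Only the weight of action 2 changes, and it decreases. Hence $W_{t,2}=\omega+O(T^{-3})$ for a deterministic $\omega=\Theta(T^{-1/2})$.

The number $N$ of observations of action 2 in this phase can thus be coupled to equal a $\mathrm{Bin}(\lfloor T/4\rfloor,\omega)$ variable with probability $1-o(1)$. The learner loses at most $N$ in this phase. The cumulative estimate for action 2 ends at
$$\Lambda=\frac N{\omega+\gamma}+O(\sqrt T\log T).$$
With probability $1-o(1)$, we have $N=O(\sqrt T)$ and $\Lambda\le T/3$.

The third phase fills the remaining rounds, at least $T/2$ of them, with the complete graph and losses $(1,0,1)$. After $s$ of these rounds, the weight ratio of $\{1,3\}$ to $\{2\}$ is $(1+T^{-1/2})e^{\eta(\Lambda-s/(1+\gamma))}$. Outside a window of $O(\sqrt T\log T)$ rounds around $s=\Lambda$, the loss is therefore 1 before the window and 0 after it, except with probability $O(T^{-1/2})$ per round.

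By Markov's inequality, the total loss is $N/(\omega+\gamma)\pm O(\sqrt T\log T)$ with probability $1-o(1)$. By the central limit theorem for $N$, it falls with constant probability in each of two sets at distance $\Omega(T^{3/4})$. ∎

### A.2 Properties of Fixed Share

Fix a run. For an interval $I$, let $\nu_{k,I}$ be the law on paths over $I$ proportional to $P_k(\pi)e^{-\eta\hat r(\pi;I)}$, and let $\nu_k=\nu_{k,[T]}$. Define
$$\Gamma(I)=f^0(I)-\bar f(I),\qquad H_k(I)=1+\eta\big(F_k(\hat r;I)-F_{k+1}(\hat r;I)\big)\quad(k<m).$$

**Lemma 11.** *For every interval $I$:*

*(a) $f^k(I)\le\sum_{t\in I}\hat r_{t,i}+\lambda$ for all $i$, and $|f^k(I)-F_k(\hat r;I)|\le\lambda$.*

*(b) The marginal of $\nu_k$ on $I$ is at most $e^{2L}\nu_{k,I}$.*

*(c) For $k<m$, $\mathbb E_{\nu_{k,I}}2^{\mathrm{sw}(\pi;I)}\le e^{H_k(I)}$. In particular $H_k(I)\ge0$.*

*(d) If $I$ is an epoch or an initial part of one, then $|\Gamma(I)|\le3\lambda$ and $H_k(I)\le6L2^k$.*

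*Proof.* Let $I=[s,t]$. All entries of $M_k$, and hence of $q_s^k$, lie in $[1/(3KT^2),1]$. Also $c_k^T\le e$.

(a) The quantity $e^{-\eta f^k(I)}$ is the expectation of $e^{-\eta\hat r(\pi;I)}$ under the chain started from $q^k_s$ at time $s$. This chain gives each constant path probability at least $1/(3eKT^2)\ge e^{-L}$. Its density with respect to the uniformly started chain lies in $[e^{-L},e^L]$.

(b) The marginal is proportional to $\nu_{k,I}(\pi)\,q^k_{s,\pi_s}b_{\pi_t}$, where $b$ is $M_k$ applied to a positive vector. Each of the last two factors varies by a ratio of at most $3KT^2\le e^L$.

(c) Since $\theta_{k+1}=2\theta_k$, the expectation equals $(c_{k+1}/c_k)^{t-s}e^{H_k(I)-1}$.

(d) We have $f^0-\bar f=\sum_{k<m}2^{-k}(f^k-f^{k+1})$, and the same identity holds for the potentials $F_k$. By (a),
$$\Big|\eta\Gamma(I)-\sum_{k<m}2^{-k}H_k(I)\Big|\le2L+2\le3L.$$
With (c), this gives $\Gamma(I)\ge-3\lambda$. The stopping rule and $|f_t^0-\bar f_t|\le2/\eta$ give $\Gamma(I)\le3\lambda$. The display then gives $2^{-k}H_k(I)\le6L$. ∎

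### A.3 Proof of Lemma 2

Write $a_t=\langle p_t,v_t\rangle\le1/\eta$ and $s_t=\langle p_t,\hat r_t^2\rangle$. We work inside one epoch, where $y_{t+1}$ denotes the value before any reset.

**Bounding the exploration mass.** Suppose inductively that $\|y_s\|_1\le1/2$ for $s\le t$, so that $y_s\le p_s$. Write the update as
$$y_{t+1}=(y_t+b_t)e^{-g_t/\lambda}+y_{\min}\mathbf 1,\qquad b_t=y_t(e^{\beta_tv_t}-1).$$
Since $\beta_tv_{t,i}\le1$, we have $\|b_t\|_1\le2\beta_ta_t$. Over the epoch so far, $\sum\beta_sa_s\le\log(1+T)/(10L)\le1/20$. Thus the vectors $b_s$ add total mass at most $1/10$. The $y_{\min}$ terms, including the initial one, add at most $(T+1)Ky_{\min}\le3/40$.

Within the epoch, $h$ is a fixed convex combination of the $f^k$. By Lemma 11(a), every coordinate of $g$ sums to at least $-\lambda$ on every subinterval. Each added unit of mass therefore grows by a factor of at most $e$, and $\|y_{t+1}\|_1\le e(1/10+3/40)<1/2$.

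**Bounding the effect of exploration.** We now know that $p_t\ge q_t/2\ge(q_t^0+\bar q_t)/8$. Jensen's inequality and $e^{-z}\le1-z+z^2$ for $|z|\le1$ give
$$0\le\langle q_t^k,\hat r_t\rangle-f^k_t\le\eta\langle q^k_t,\hat r_t^2\rangle,\qquad|f_t^k|\le2\langle q_t^k,|\hat r_t|\rangle.\tag{6}$$
Hence $0\le\langle q_t,\hat r_t\rangle-h_t\le2\eta s_t$ and $h_t^2\le8s_t$. The latter implies $\langle y_t,g_t^2\rangle\le10s_t$.

Since $|g_{t,i}|\le\lambda$, the update also gives
$$0\le\frac{\langle y_t,g_t\rangle}\lambda+\|y_{t+1}\|_1-\|y_t\|_1\le e\|b_t\|_1+Ky_{\min}+\frac{10s_t}{\lambda^2}.$$
Summing over an initial part $I$ of the epoch and using $10/\lambda\le2\eta$, we get
$$\Big|\sum_{t\in I}\langle y_t,g_t\rangle\Big|\le\lambda/2+2\eta s(I).$$

**Bounding $X_T$.** By the definition of $p_t$,
$$X_t-X_{t-1}=(u-\tfrac12)(f_t^0-\bar f_t)+\langle y_t,g_t\rangle+(1-\|y_t\|_1)\big(\langle q_t,\hat r_t\rangle-h_t\big).$$
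The change of $X$ over $I$ is therefore within $\lambda/2+4\eta s(I)$ of $(u-\frac12)\Gamma(I)$.

A completed epoch has $\Gamma(I)\in[2\lambda,3\lambda]$. Up to an error of $4\eta s(I)$, it moves $X$ by an amount in $[0,5\lambda/4]$, downward if $X$ started positive and upward otherwise. Hence
$$|X_{\rm end}|\le\max\{|X_{\rm start}|,5\lambda/4\}+4\eta s(I).$$
By Lemma 11(d), an unfinished last epoch changes $X$ by at most $5\lambda/4+4\eta s(I)$. Induction over the epochs completes the proof. ∎

### A.4 Proof of Lemma 3

Let $B_I$ be the final value of $B$ in epoch $I$. By (6),
$$\sum_t|f_t^0-\bar f_t|\le16\sum_t\langle p_t,|\hat r_t|\rangle\le48V.$$
So at most $24V/\lambda$ epochs are completed, and $\sum_IB_I\le1/\eta+24V/L+V\le6V$. Define
$$Q_I(\pi)=\frac{v(\pi;I)}{20L^2B_I},\qquad\tau_I=40\eta^2L^2B_I.$$
By the choice of $\eta$,
$$2\eta^2v(\pi)=\sum_I\tau_IQ_I(\pi),\qquad\sum_I\tau_I\le1.\tag{7}$$

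**One epoch.** The update gives $\beta_tv_{t,i}\le\log(y_{t+1,i}/y_{t,i})+g_{t,i}/\lambda$. Each $\log y_{t,i}$ lies in an interval of length $\log(10KT)=L/2$, and $\beta_t\ge1/(10LB_I)$ on $I$. Summing over the constant pieces of $\pi$ in $I$ and dividing by $L$ yields
$$2Q_I(\pi)\le\tfrac12\big(1+\mathrm{sw}(\pi;I)\big)+\max\{0,\eta g(\pi;I)\}.\tag{8}$$
By the AM–GM inequality, $e^{Q_I(\pi)}\le2\cdot2^{\mathrm{sw}(\pi;I)}+e^{\eta g(\pi;I)}$.

Fix $k<m$. By Lemma 11(c) and (d), $\mathbb E_{\nu_{k,I}}2^{\mathrm{sw}(\pi;I)}\le e^{6L2^k}$. Also
$$\mathbb E_{\nu_{k,I}}e^{\eta g(\pi;I)}=e^{\eta(F_k(\hat r;I)-h(I))}\le e^{5L}.$$
Here we used $F_k(\hat r;I)\le F_0(\hat r;I)+k/\eta\le f^0(I)+2\lambda$ and $f^0(I)-h(I)=(1-u)\Gamma(I)\le3\lambda$. Lemma 11(b) now gives $\mathbb E_{\nu_k}e^{Q_I}\le e^{9L2^k}$.

**All epochs.** By (7) and convexity, $\mathbb E_{\nu_k}e^{2\eta^2v(\pi)}\le e^{9L2^k}$. By Jensen's inequality, $\mathbb E_{\nu_k}e^{-2\eta^2v(\pi)}\ge e^{-9L2^k}$. The first claim follows for $k<m$, because $v\ge0$ and
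$$F_k(\hat r\pm2\eta v)-F_k(\hat r)=-\frac1\eta\log\mathbb E_{\nu_k}e^{\mp2\eta^2v(\pi)}.$$
For $k=m$, it follows from $2\eta v(\pi)\le2T\le2^{m+1}$.

For the second claim, let $\pi$ be constant at $i$, and let $Z=\hat r(\pi)-F(\hat r)\ge-\lambda$. Apply Lemma 11(a) to the rounds before $I$ and to the rounds after $I$. Together with $|u-\frac12|\,|\Gamma(I)|\le\lambda$, this gives $g(\pi;I)\le Z+3\lambda$. By (7) and (8), $2\eta v(\pi)\le Z+4\lambda$, which is the claim. ∎

### A.5 Proof of Lemma 4

Let $\iota=\log((K+2m+6)/\delta)$, so that $1\le\iota\le L+\log(1/\delta)$. If $\iota/\eta>T$, the claims are trivial. We may therefore assume $\iota/\eta\le T\le V$.

For a path $\pi$, define
$$Z^\pm(\pi)=\exp\big(\pm\eta(\hat r-r)(\pi)-2\eta^2v(\pi)\big).$$
By (4), $\mathbb E_te^{\pm\eta\hat r_{t,i}}\le e^{\pm\eta r_{t,i}+2\eta^2v_{t,i}}$, so $\mathbb EZ^\pm(\pi)\le1$. The same calculation applies to $\langle p_t,\hat r_t\rangle$, with $\langle p_t,r_t\rangle=0$ and $a_t$ in place of $r_{t,i}$ and $v_{t,i}$. By Markov's inequality, except with probability $2e^{-\iota}$,
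$$\Big|\sum_t\langle p_t,\hat r_t\rangle\Big|\le2\eta V+\iota/\eta.$$

For adapted variables $\xi_t\in[0,b]$, we have $\sum_t\xi_t\le2\sum_t\mathbb E_t\xi_t+b\iota$ except with probability $e^{-\iota}$. This follows from $e^z\le1+2z$ on $[0,1]$. Since $\mathbb E_ts_t\le a_t$ and $\mathbb E_t\langle p_t,|\hat r_t|\rangle\le(1+a_t)/2$, except with probability $2e^{-\iota}$,
$$\sum_ts_t\le2V+\iota/\eta^2,\qquad\sum_t\langle p_t,|\hat r_t|\rangle\le3V.$$
On these events Lemma 3 applies, and Lemma 2 gives
$$|F(\hat r)|=\Big|X_T-\sum_t\langle p_t,\hat r_t\rangle\Big|=O\big((L+\iota)/\eta\big).\tag{9}$$

**Fixed losses.** Let $\nu_k^*(\pi)\propto P_k(\pi)e^{-\eta r(\pi)}$. Replacing $r$ by $\ell$ does not change this law, so it is deterministic. Hence $\mathbb E_{\nu_k^*}Z^\pm\le e^\iota$ for all $k$ and both signs, except with probability $2(m+1)e^{-\iota}$. By Jensen's inequality, we then also have $\mathbb E_{\nu_k^*}[1/Z^+]\ge e^{-\iota}$.

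Taking logarithms in the bounds on $1/Z^+$ and $Z^-$ gives
$$F_k(\hat r-2\eta v)-\iota/\eta\le F_k(r)\le F_k(\hat r+2\eta v)+\iota/\eta.$$
Since $\sum_k\rho_k2^k=m/2+1\le L$, Lemma 3 yields $|F(\hat r)-F(r)|\le9L\lambda+\iota/\eta$. With (5) and (9), this proves the first claim.

**Adaptive losses.** Except with probability $Ke^{-\iota}$, all constant paths satisfy $Z^+(\pi)\le e^\iota$. Lemma 3 then gives $-\sum_tr_{t,i}\le-F(\hat r)+4\lambda+\iota/\eta$ for every $i$. The second claim follows from (9). ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 7

Give action 1 the loss $(1+z_t)/2$ and every other action the loss $(1-z_t)/2$, with deterministic signs $z_t$ chosen one at a time. Let $O_t=\mathbb 1\{i_t=1\}$ and $Y_t=\sum_{s\le t}z_s(O_s-\frac12)$.

The learner's total loss is $T/2+Y_T$, and the best action loses at most $T/2$. Thus $\mathbb EY_T\le R$. Also $\mathrm{Var}(Y_t)\le\sigma^2$ for every $t$, since a prefix can be continued with zero losses.

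Let $\Psi_t=\mathrm{Var}(Y_t)+(4\sigma+1)\mathbb EY_t$ and $p=\mathbb EO_t$. Then
$$\Psi_t-\Psi_{t-1}=p(1-p)+z_t\big[2\,\mathrm{Cov}(Y_{t-1},O_t)+(4\sigma+1)(p-\tfrac12)\big].$$
The bracket depends only on $z_1,\dots,z_{t-1}$, and we choose $z_t$ to have its sign. If $|p-\frac12|\le\frac14$, the increment is at least $3/16$. Otherwise it is at least $1/4$, because $|2\,\mathrm{Cov}(Y_{t-1},O_t)|\le\sigma$.

Hence $\sigma^2+(4\sigma+1)R\ge3T/16$, and so $\sigma^2+4\sigma R\ge T/8$. If $\sigma\le R$, this gives the claim. Otherwise $\sigma>R\ge T/R$. ∎

### B.2 Proof of Lemma 8

Let $\Delta=8R/T\le1/4$. We distinguish two cases according to the expected number of plays of $i$ under $\mu_U$.

- If it is at most $T/2$, set $i'=i$ and $\vartheta=\frac12-\Delta$, and call a round *useful* if $i$ is not played.
- Otherwise, pick $i'\in U\setminus\{i\}$, set $\vartheta=\frac12+\Delta$, and call a round *useful* if $i$ is played.

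Let $Y(\omega,x)$ be the regret against $i'$ of the run with random seed $\omega$ on the loss sequence $x$, and let $\phi(x)=\mathbb E_\omega Y(\omega,x)$. For every $x$, we have $\phi(x)\le R$ and $\mathrm{Var}_\omega Y(\omega,x)\le\sigma^2$.

**The construction.** Split $[T]$ into $n$ consecutive blocks of length at most $2T/n$. Draw $x^n\sim\mu_U$, and note that $\mathbb E\phi(x^n)\ge0$. For $j=n,\dots,1$, do the following.

1. Run the algorithm on $x^j$ with a fresh seed $\omega_j$. Call this run $j$.
2. Let $\mathcal E_j$ be the event that run $j$ observes $i$ at most $1/(4\Delta^2)$ times in block $j$.
3. If $\mathcal E_j$ fails, set $x^{j-1}=x^j$. Otherwise obtain $x^{j-1}$ by redrawing, independently from $\mathrm{Bernoulli}(\vartheta)$, each loss of $i$ in block $j$ that none of the runs $n,\dots,j$ observed.

The seed $\omega_j$ produces the same actions on $x^{j-1}$ as on $x^j$.

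**One step.** Call a loss of $i$ in block $j$ *free* if none of the runs $n,\dots,j+1$ observed it. Condition on those runs and on all entries of $x^j$ other than the free ones. The construction has not yet inspected the free entries, so they are independent fair bits.

Consider a reference law under which all free entries are independent $\mathrm{Bernoulli}(\vartheta)$ variables, independent of $\omega_j$. Restricted to $\mathcal E_j$, the law of $(\omega_j,x^{j-1})$ has a density $\Lambda$ with respect to the reference law. This density is the indicator of $\mathcal E_j$ times one Bernoulli likelihood ratio for each free entry that run $j$ observes.

Under the reference law, each ratio has conditional second moment $(1-4\Delta^2)^{-1}$. Therefore
$$\mathbb E_{\rm ref}\Lambda^2\le(1-4\Delta^2)^{-1/(4\Delta^2)}\le4.$$
The seed and the losses are independent under the reference law, so Cauchy–Schwarz gives
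$$\mathbb E\big[\mathbb 1_{\mathcal E_j}|Y(\omega_j,x^{j-1})-\phi(x^{j-1})|\big]\le2\sigma.$$
Also $\mathbb E|Y(\omega_j,x^j)-\phi(x^j)|\le\sigma$, because $\omega_j$ is independent of $x^j$.

Let $C_j$ be the number of redrawn rounds that are useful in run $j$. Given the observations of runs $n,\dots,j$, each redrawn entry has old mean $1/2$ and new mean $\vartheta$. Thus $\mathbb E[Y(\omega_j,x^{j-1})-Y(\omega_j,x^j)]=\Delta\,\mathbb EC_j$, and
$$\mathbb E\phi(x^{j-1})-\mathbb E\phi(x^j)\ge\Delta\,\mathbb EC_j-3\sigma.\tag{10}$$

**Counting.** Up to the end of block $j$, each of the runs $n,\dots,j$ faces the original sequence $x^n\sim\mu_U$. Summing over the blocks gives three bounds in expectation.

- The useful rounds of run $j$ in block $j$ total at least $T/2$.
- The rounds of block $j$ in which one of the runs $n,\dots,j$ observes $i$ total at most $nN\le T/8$.
- By Markov's inequality, the blocks where $\mathcal E_j$ fails have total length at most $(2T/n)\cdot4\Delta^2N\le T/8$.

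Hence $\sum_j\mathbb EC_j\ge T/4$. Summing (10) gives $R\ge\mathbb E\phi(x^0)\ge\Delta T/4-3n\sigma=2R-3n\sigma$. ∎

### B.3 Proof of Theorem 10

The lower bound is Lemma 7. For the upper bound, let $\varepsilon=R/(8T)$. Let $q_t$ be the exponential weights distributions, tuned so that $\sum_t\langle q_t,\ell_t\rangle\le\min_i\sum_t\ell_{t,i}+\sqrt{T\log K}$. Define the deterministic sequences
$$z_t=\ell_{t,1}-\langle q_t,\ell_t\rangle-\varepsilon,\qquad w_1=1,\qquad w_{t+1}=\min\{1,w_t(1+\varepsilon z_t)\}.$$
Let $j_1,\dots,j_T$ be independent, with $j_t\sim(1-w_t)e_1+w_tq_t$. The learner tracks
$$X_t=\sum_{s\le t}(\ell_{s,i_s}-\ell_{s,1}+w_sz_s).$$
It plays $j_t$ if $X_{t-1}>0$ and action 1 otherwise. Its total loss is $X_T$ plus the deterministic quantity
$$\sum_t\big(\langle q_t,\ell_t\rangle+\varepsilon+(1-w_t)z_t\big).$$

**The deterministic part.** The function $\psi(w)=w-\log w$ is minimized at $w=1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
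$$\psi(w_{t+1})-\psi(w_t)\le-\varepsilon(1-w_t)z_t+2\varepsilon^2.$$
Summing gives $\sum_t(1-w_t)z_t\le2\varepsilon T$. Hence $\mathrm{Reg}\le X_T+\sqrt{T\log K}+3\varepsilon T$.

**The lower tail.** Each round changes $X$ by at most 3. Since $w_{t+1}-w_t\le\varepsilon w_tz_t$, the sum of $w_tz_t$ over any interval is at least $-1/\varepsilon$. While $X\le0$, its increments are exactly $w_tz_t$. Therefore $X_T\ge-3-1/\varepsilon$.

**The upper tail.** While $X>0$, its increments are $\zeta_t=\ell_{t,j_t}-\ell_{t,1}+w_tz_t$. Hence
$$X_T\le3+\max_{0\le s\le T}\sum_{t>s}\zeta_t.$$
The variable $\ell_{t,j_t}-\ell_{t,1}$ lies in $[-1,1]$, has mean $-w_t(z_t+\varepsilon)$, and has second moment at most $w_t$. It follows that $\mathbb Ee^{\varepsilon\zeta_t}\le1$.

The $\zeta_t$ are independent, so the maximal inequality for nonnegative supermartingales applies in reversed time. It gives $\Pr(X_T>3+x)\le e^{-\varepsilon x}$ for all $x\ge0$.

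The two tail bounds give $\mathrm{Var}(\mathrm{Reg})\le\mathbb EX_T^2=O(\varepsilon^{-2})=O(T^2/R^2)$. Finally, $\mathbb E\,\mathrm{Reg}\le3+1/\varepsilon+\sqrt{T\log K}+3\varepsilon T\le R$ when $C$ is large enough. ∎

## C Auxiliary Lemmas

**Lemma 12** (Alon et al., 2015, Lemma 5). *Let $G$ be a directed graph on at most $K$ nodes with independence number $\alpha$. Let its nodes have weights $w_i\ge\epsilon$ with $\sum_iw_i\le1$, where $0<\epsilon<1/2$. Then*
$$\sum_i\frac{w_i}{w_i+\sum_{j\in N^{\rm in}(i)\setminus\{i\}}w_j}\le4\alpha\log\frac{4K}{\alpha\epsilon}.$$

**Lemma 13** (Alon et al., 2015, Lemma 8). *Let $G$ be a directed graph on $K\ge3$ nodes, and let $W$ be a set of nodes whose smallest dominating set has size $d$. Then $W$ contains an independent set $U$ with $|U|\ge d/(50\log K)$ such that every node of $G$ sees at most $\log K$ nodes of $U$.*
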